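# A SHORT ADMISSIBILITY PROOF IN GAUSSIAN LOSS ESTIMATION

Claude

*Autonomous unpublished manuscript*

Let $X\sim N_p(\theta,I)$. Lele (1993) showed that, under a flatness condition and a growth condition on the prior density, the posterior expected quadratic loss of the generalized Bayes point estimator is an admissible loss estimator under squared error. We give a short, self-contained proof under the same conditions. An integration by parts replaces the estimation error by a square integrable function with posterior mean zero, and admissibility follows from orthogonality. No approximating Bayes rules are computed. The same argument allows a finite measure to be added to the prior, and so covers the harmonic prior for $p\ge3$.

*AMS subject classification.* Primary 62C15.

*Key words and phrases.* Admissibility, loss estimator, generalized Bayes rule, Stein's identity, harmonic prior.

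**1. Introduction.** A statistician who reports a point estimate may also wish to report how far it lies from the parameter. Let $X\sim N_p(\theta,I)$, $\theta\in\mathbb R^p$, fix a point estimator $\delta(X)$, and let $L=|\delta(X)-\theta|^2$, where $|\cdot|$ is the Euclidean norm. A loss estimator is a real measurable function $\gamma(X)$, and its risk is

$$R(\gamma,\theta)=E_\theta[\gamma(X)-L]^2 .$$

It is admissible if no other loss estimator has risk at most as large for every $\theta$ and smaller for some $\theta$. A prior density $g$ suggests the estimator $\gamma_g=E_g[L\mid X]$. When its integrated risk is finite, $\gamma_g$ is an orthogonal projection of $L$, and admissibility is immediate. For improper priors the integrated risk is typically infinite, and admissibility can fail.

Johnstone (1988) showed that for $\delta(X)=X$ the constant estimator $p$, which corresponds to $g\equiv1$, is admissible exactly when $p\le4$. Lele (1993) extended the positive half of this result to priors satisfying conditions (2.1) and (2.2) below. Her proof, the only one known to us, follows Blyth (1951) and Brown and Hwang (1982): it bounds the distance between $\gamma_g$ and the Bayes rules for a sequence of finite priors. Some of its details are deferred to Lele (1990). Inadmissibility results for posterior loss estimators are given by Fourdrinier and Strawderman (2003), and Fourdrinier and Wells (2012) survey the area. For point estimation, the Brown–Hwang method has been refined by Maruyama and Takemura (2008) and Maruyama and Strawderman (2021), again by comparing Bayes rules.

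We shall prove Lele's theorem by restoring the projection argument. Several ingredients are borrowed. The integration by parts is that of Stein (1981), with the derivatives falling on the prior, as in Brown and Hwang (1982), Lele (1993) and the van Trees inequality [cf. Gill and Levit (1995)]. Logarithmic truncation of the prior is from Brown and Hwang (1982), and higher powers of the truncation appear in Lele (1993), who follows Johnstone (1988). Our last step first proves integrability and then passes to the limit in the same inequality. This device is familiar from the test function method for differential inequalities [cf. Mitidieri and Pohozaev (2001)]. No result from these papers is assumed.

**2. A direct admissibility proof.** Let $g\ge0$ be locally integrable and not almost everywhere zero. We assume that $\nabla g$ and $\Delta g$ exist in the weak sense as locally integrable functions; in particular, $g$ may be any nonzero, nonnegative $C^2$ function. With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, Lele's conditions are

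$$\int\frac{(\Delta g)^2}{g}\,d\theta+\int\frac{|\nabla g|^4}{g^3}\,d\theta<\infty, \tag{2.1}$$

$$\int_{|\theta|>1}\frac{g(\theta)}{|\theta|^4\ln^2(|\theta|\vee2)}\,d\theta<\infty. \tag{2.2}$$

Write $\phi=\phi(x-\theta)$ for the density of $X$, and define the joint measure and the marginal by

$$P(dx,d\theta)=\phi(x-\theta)g(\theta)\,dx\,d\theta,\qquad m(x)=\int\phi(x-\theta)g(\theta)\,d\theta .$$

Posterior expectation is denoted by $E[\,\cdot\mid x]$, and the norm of $L^2(P)$ by $\|\cdot\|$. Although $P$ may be infinite, Fubini's theorem gives $\int F\,dP=\int E[F\mid x]\,m(x)\,dx$ for nonnegative or integrable $F$. By Jensen's inequality, $E[\,\cdot\mid x]$ therefore maps $L^2(P)$ and $L^4(P)$ into themselves. Put

$$a=\frac{\nabla g}{g},\qquad b=\frac{\Delta g}{g},\qquad \omega=\frac1{e+|\theta|^2},\qquad \ell=\ln(e+|\theta|^2).$$

Conditions (2.1) and (2.2) then give

$$a\in L^4(P),\qquad b\in L^2(P),\qquad \omega/\ell\in L^2(P). \tag{2.3}$$

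Since $\omega^2\le\omega/\ell$, $|\nabla g|\le(1+|a|^4)g$ and $|\Delta g|\le(1+b^2)g$, the functions $g$, $\nabla g$ and $\Delta g$ are all integrable against $\omega^4$. Hence $0<m<\infty$, all posterior moments exist, and integration by parts against $\phi$ is legitimate. (Multiply $\phi$ by a smooth cutoff $\chi(\theta/k)$ and let $k\to\infty$.) In particular, the posterior mean is

$$\delta_g(x)=x+E[a\mid x].$$

LEMMA 2.1. *Assume* (2.1) *and* (2.2). *For a point estimator $\delta(x)=x+s(x)$ with loss $L$, put $\gamma_g=E[L\mid x]$ and*

$$T=b-2s\cdot a+|s|^2,\qquad U=T-E[T\mid x].$$

*Then $\gamma_g=p+E[T\mid x]$, and for every compactly supported $C^2$ function $\xi(\theta)$,*

$$E[\xi(L-\gamma_g)\mid x]=E[\xi U+2(a-s)\cdot\nabla\xi+\Delta\xi\mid x]. \tag{2.4}$$

PROOF. Fix $x$ and take all derivatives in $\theta$. We have $\nabla\phi=(x-\theta)\phi$ and $\Delta\phi=(|x-\theta|^2-p)\phi$, so that

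$$(L-p)\phi=\Delta\phi+2s\cdot\nabla\phi+|s|^2\phi .$$

Multiply by $\xi g$ and integrate by parts:

$$
\begin{aligned}
\int\xi(L-p)\,\phi g\,d\theta&=\int\big[\Delta(\xi g)-2s\cdot\nabla(\xi g)+|s|^2\xi g\big]\phi\,d\theta\\
&=\int\big[\xi T+2(a-s)\cdot\nabla\xi+\Delta\xi\big]\phi g\,d\theta .
\end{aligned}
\tag{2.5}
$$

This also holds for $\xi\equiv1$, which gives $\gamma_g-p=E[T\mid x]$. Divide (2.5) by $m(x)$ and subtract $E[\xi\mid x]\,E[T\mid x]$ from both sides to obtain (2.4). □

2.1. *The admissibility theorem.* The following is Theorem 2.1 of Lele (1993).

THEOREM 2.1. *If $g$ satisfies* (2.1) *and* (2.2), *then $\gamma_g=E_g[L\mid X]$ is an admissible estimator of $L=|\delta_g(X)-\theta|^2$.*

For $g\equiv1$, both integrands in (2.1) vanish, (2.2) holds when $p\le4$, and $T=0$. This recovers the admissibility result of Johnstone (1988).

COROLLARY 2.1. *If $p\le4$, the constant $p$ is an admissible estimator of $|X-\theta|^2$.*

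PROOF OF THEOREM 2.1. Here $s=E[a\mid x]$ belongs to $L^4(P)$. By (2.3) and Hölder's inequality, $T\in L^2(P)$. Thus

$$U\in L^2(P),\qquad E[U\mid x]=0. \tag{2.6}$$

For $n\ge2$ let

$$\eta_n=(1-\ell/n)_+,\qquad \xi_n=\eta_n^4 .$$

The $\xi_n$ are compactly supported $C^2$ functions increasing to 1. Differentiation gives $2(a-s)\cdot\nabla\xi_n+\Delta\xi_n=\eta_n^2\rho_n$, where

$$\rho_n=\Big\{-\frac{8\eta_n}{n}(a-s)\cdot\nabla\ell-\frac{4\eta_n}{n}\Delta\ell+\frac{12}{n^2}|\nabla\ell|^2\Big\}\,1_{\{\ell<n\}} .$$

Clearly $\rho_n\to0$ pointwise. Now use $|\nabla\ell|^2\le4\omega$, $|\Delta\ell|\le2p\omega$, the inequality $2uv\le u^2+v^2$ on the first term, and $1/n^2\le 1/n<1/\ell$ on $\{\ell<n\}$. These yield

$$|\rho_n|\le4|a-s|^2+(64+8p)\,\omega/\ell ,$$

and the right side is in $L^2(P)$ by (2.3). Put $U_n=\eta_n^2U+\rho_n$ and $W=L-\gamma_g$. By Lemma 2.1 and dominated convergence,

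$$E[\xi_nW\mid x]=E[\eta_n^2U_n\mid x],\qquad U_n\to U\ \text{ in }L^2(P). \tag{2.7}$$

Now suppose that $R(\gamma_g+h,\theta)\le R(\gamma_g,\theta)$ for all $\theta$, where $h=h(x)$. Integrating against $\xi_ng$,

$$\int\xi_n(h-W)^2\,dP\le\int\xi_nW^2\,dP .$$

The right side is finite. Indeed, $W=|x-\theta+s|^2-p-E[T\mid x]$, where $s\in L^4(P)$ and $E[T\mid x]\in L^2(P)$, while $\xi_nP$ is a finite measure under which $x-\theta$ has Gaussian moments. It follows that $\eta_n^2h\in L^2(P)$. We may therefore expand the square and apply (2.7) conditionally on $x$:

$$\|\eta_n^2h\|^2\le2\int\xi_nhW\,dP=2\int\eta_n^2h\,U_n\,dP. \tag{2.8}$$

The Cauchy–Schwarz inequality gives $\|\eta_n^2h\|\le2\|U_n\|$, so $h\in L^2(P)$ by monotone convergence. Then $\eta_n^2h\to h$ in $L^2(P)$. Letting $n\to\infty$ in (2.8) and using (2.6),

$$\|h\|^2\le2\int hU\,dP=0 .$$

Since $m>0$, we conclude that $h=0$ Lebesgue almost everywhere. The two risk functions coincide, and $\gamma_g$ is admissible. □

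2.2. *Extension to singular priors and other point estimators.* The proof used the form of $\delta_g$ only to obtain $s\in L^4(P)$. Moreover, a finite part of the prior needs no integration by parts. These two observations give the following extension.

THEOREM 2.2. *Let $G(d\theta)=g(\theta)\,d\theta+\mu(d\theta)$, where $g$ is as in Theorem* 2.1 *and $\mu$ is a finite nonnegative measure. Let $m_G$ be the marginal density under $G$. If the point estimator $\delta$ satisfies*

$$\int|\delta(x)-x|^4\,m_G(x)\,dx<\infty, \tag{2.9}$$

*then $E_G[L\mid X]$ is an admissible estimator of $L=|\delta(X)-\theta|^2$. Condition* (2.9) *always holds for the posterior mean under $G$.*

As an application, consider for $p\ge3$ and $\beta\ge0$ the Strawderman priors

$$g_\beta(\theta)=\int_0^\infty t^{p/2-2+\beta}(1+t)^{-\beta}e^{-t|\theta|^2/2}\,dt .$$

The harmonic prior $g_0$ is a multiple of $|\theta|^{2-p}$.

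COROLLARY 2.2. *Let $g\ge0$ be locally integrable. Suppose that, for some $r\ge1$, $g$ is positive and $C^2$ on $\{|\theta|>r\}$ and the integrals in* (2.1) *and* (2.2) *are finite over this set. Then the posterior expected loss of the posterior mean is admissible. This applies to $g_\beta$ for all $p\ge3$ and $\beta\ge0$.*

REMARK. The assertion about $g_\beta$ is stated in Lele (1993), in and after Corollary 2.2, as a consequence of Theorem 2.1. However, $|\nabla g_0|^4/g_0^3$ is a multiple of $|\theta|^{-p-2}$, so (2.1) fails at the origin. Theorem 2.2 supplies the additional step.

PROOF OF THEOREM 2.2. Take two disjoint copies of $\mathbb R^p\times\mathbb R^p$. Let $P$ equal $\phi g\,dx\,d\theta$ on the first and $\phi\,dx\,\mu(d\theta)$ on the second. Its $x$-marginal is $m_G$, and its conditional expectations of functions of $(x,\theta)$ are the posterior expectations under $G$. Put $s=\delta-x$. On the first copy define $a$, $T$ and $\rho_n$ as before. On the second put

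$$a=\theta-x,\qquad T=L-p=|s-a|^2-p,\qquad \rho_n=0 .$$

Since $\mu$ is finite, $a\in L^4(P)$. The posterior mean is still $x+E[a\mid x]$, so it satisfies (2.9) by Jensen's inequality.

For any $\delta$ satisfying (2.9) we have $s\in L^4(P)$, and hence $T\in L^2(P)$. Add to (2.5) the trivial identity $\int\xi(L-p)\phi\,d\mu=\int\xi T\phi\,d\mu$. With $U=T-E[T\mid x]$ and $W=L-E[L\mid x]$, this gives $E[L\mid x]=p+E[T\mid x]$, (2.6) and (2.7) exactly as before. The rest of the proof of Theorem 2.1 is unchanged, with the risks integrated against $\xi_nG$. □

PROOF OF COROLLARY 2.2. Choose a smooth $\chi$ with values in $[0,1]$, equal to 0 for $|\theta|\le2r$ and to 1 for $|\theta|\ge3r$. The measure $\mu(d\theta)=(1-\chi^4)g\,d\theta$ is finite. For the $C^2$ density $\chi^4g$, the integrands in (2.1) are

$$\big(\chi^2b+8\chi\,a\cdot\nabla\chi+4\chi\Delta\chi+12|\nabla\chi|^2\big)^2g\qquad\text{and}\qquad|\chi a+4\nabla\chi|^4g$$

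where $\chi>0$, and zero elsewhere. They are bounded for $|\theta|\le3r$ and agree with those of $g$ beyond. So $\chi^4g$ satisfies (2.1) and (2.2), and Theorem 2.2 applies.

The prior $g_\beta\le g_0$ is locally integrable. Let $J_k$ be its defining integral with an extra factor $t^k$. The substitution $t=u/|\theta|^2$ shows that, for $|\theta|\ge1$, $J_k$ lies between two positive multiples of $|\theta|^{2-p-2\beta-2k}$. Since $\nabla g_\beta=-\theta J_1$ and $\Delta g_\beta=|\theta|^2J_2-pJ_1$, all three integrands in (2.1) and (2.2) are $O(|\theta|^{-p-2})$ at infinity. □

**3. Role of the joint measure.** If $W$ were in $L^2(P)$, domination would give $\|h\|^2\le2\int hW\,dP=0$ directly. Already for $g\equiv1$ it is not, because $E_\theta W^2=2p$ for every $\theta$. Lemma 2.1 provides a substitute $U$ for $W$. Condition (2.1) makes $U$ square integrable, and the two conditions together make the truncation error $\rho_n$ vanish in $L^2(P)$.

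The published proof in Lele (1993) instead works on the sample space with the Bayes rules for the priors $g_n=\xi_ng$. These rules are ratios with the varying denominator $\int\phi g_n\,d\theta$. Their squared distance from $\gamma_g$ is split into four integrals, which are bounded separately by the Cauchy–Schwarz and Hölder inequalities using a piecewise defined truncation. Blyth's lemma then finishes the argument.

That route also requires the point estimator to be held fixed. The rule $\gamma_{g_n}$ displayed in Lele (1993) is the posterior loss of $\delta_{g_n}$. The Bayes rule for the loss of $\delta_g$ exceeds it by $|\delta_{g_n}-\delta_g|^2$, a further term to be controlled.

Inequality (2.8), by contrast, is linear in the truncated prior. The second point estimator, the ratios and their separate bounds never arise. One pointwise bound on $\rho_n$ suffices, and orthogonality takes the place of Blyth's lemma.

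**4. Concluding remarks.** We have treated only the Gaussian model. The Poisson and gamma results of Lele (1993) are not reproved here, and we make no claim that (2.1) and (2.2) are necessary. Within the Gaussian model, Theorem 2.2 shows that the point estimator need not be Bayes for the prior used to estimate its loss: the moment condition (2.9) is enough.

## REFERENCES

BLYTH, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

BROWN, L. D. and HWANG, J. T. (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III* (S. S. Gupta and J. O. Berger, eds.) 205–230.

FOURDRINIER, D. and STRAWDERMAN, W. E. (2003). On Bayes and unbiased estimators of loss. *Ann. Inst. Statist. Math.* **55** 803–816.

FOURDRINIER, D. and WELLS, M. T. (2012). On improved loss estimation for shrinkage estimators. *Statist. Sci.* **27** 61–81.

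GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

JOHNSTONE, I. M. (1988). On inadmissibility of some unbiased estimates of loss. In *Statistical Decision Theory and Related Topics IV* (S. S. Gupta and J. O. Berger, eds.) 361–379.

LELE, C. (1990). Admissibility results in loss estimation. Technical Report 352, Dept. Statistics, Stanford Univ.

LELE, C. (1993). Admissibility results in loss estimation. *Ann. Statist.* **21** 378–390.

MARUYAMA, Y. and STRAWDERMAN, W. E. (2021). A review of Brown 1971 (in)admissibility results under scale mixtures of Gaussian priors. arXiv:2110.01945.

MARUYAMA, Y. and TAKEMURA, A. (2008). Admissibility and minimaxity of generalized Bayes estimators for spherically symmetric family. *J. Multivariate Anal.* **99** 50–73.

MITIDIERI, E. and POHOZAEV, S. I. (2001). A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. *Proc. Steklov Inst. Math.* **234** 1–362.

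STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.
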